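# ON THE MAXIMAL DEVIATION OF SMOOTHED DENSITY ESTIMATES FOR DIFFERENTIABLE STATIONARY PROCESSES

Claude

*Autonomous unpublished manuscript*

The kernel estimator of the marginal density of a stationary process, observed throughout $(0,T)$, is studied in the supremum norm on a compact interval. The process is assumed to have rapidly decaying dependence, and joint densities of the type associated with differentiable paths. For window widths $h\to0$ with $T^9h^{14}(\log T)^{22}\to\infty$, the standardized maximal deviation is shown to have a randomly shifted double exponential limit, and asymptotically exact confidence bands are obtained. Under a further smoothness and non-degeneracy condition, and for $h\ge T^{-2}$, this window condition is also necessary, the exact order of the deviation is found, and uniform consistency is equivalent to $T^3h^2\to\infty$. Over a class of smooth processes with finite dependence range, no estimator improves on the uniform rate $T^{-1/2}\log T$.

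density estimation \* stationary processes \* maximal deviation \* logarithmically correlated fields

## 1. Introduction

Castellana and Leadbetter [8] showed that the accuracy with which a marginal density $f$ is estimated from a continuous record depends on the regularity of the sample paths. For suitably irregular paths the variance of a smoothed estimator $\hat f_T(x)$ has the full rate $1/T$. For regular normal processes they obtained every rate slower than $(\log T)/T$, and suggested that exact rates and a sharper covariance result should be possible.

The regular case is now well understood at a single point. Exact variances and pointwise minimax rates are given by Blanke and Bosq [5, 6] and by Sköld and Hössjer [18]. Upper bounds for uniform errors in continuous time may be found in [7, 4, 13]. To our knowledge, however, there has been no distribution theory for the uniform error in the regular case. For i.i.d. sequences this theory is due to Bickel and Rosenblatt [3], and it extends to many dependent sequences [17]. It rests on the approximate independence of estimates in disjoint windows, which fails here: their covariance is of order $\log(1/|x-y|)$ (Lemma 2.1).

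Our main result is that, under the conditions of Section 2,

$$P\Big\{T^{1/2}\sup_{0\le x\le1}\frac{|\hat f_T(x)-E\hat f_T(x)|}{\sigma(x)}-a(h)\le z\Big\}\to E\exp\big(-Ze^{-\sqrt2z}\big)\tag{1.1}$$

provided the window width $h\to0$ satisfies

$$T^9h^{14}(\log T)^{22}\to\infty.\tag{1.2}$$

Here $Z$ is a positive random variable, $\sigma^2(x)/2$ is the density of $(X_0,X_0')$ at $(x,0)$, and

$$a(h)=\sqrt2\log(1/h)-\tfrac{3}{2\sqrt2}\log\log(1/h).$$

For sufficiently smooth non-degenerate processes, and $h\ge T^{-2}$, condition (1.2) is also necessary. Its form has an informal explanation. A smooth path stays in one window for a long time $\tau$ when its first four derivatives are simultaneously small, and this happens about $Th^4\tau^{-11}$ times in $(0,T)$. One such flat stretch competes with the normal fluctuations when $\tau$ reaches $hT^{1/2}\log T$.

Section 2 contains the assumptions and two basic estimates. Section 3 treats the approximating normal process. It builds on theorems of Acosta [1] and of Ding, Roy and Zeitouni [14], from which the form of the centering and of the limit derive. In Section 4 we prove (1.1) and construct confidence bands. Section 5 concerns narrower windows, and gives the necessity of (1.2), exact rates, and the criterion for uniform consistency. A lower bound for arbitrary estimators is given in Section 6.

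## 2. Notation and preliminary results

Let $\{X_t\}$ be strictly stationary with continuous paths and marginal density $f$, and let $f_s$ be the density of $(X_0,X_s)$. Write $I=[0,1]$ and $\|\cdot\|$ for the supremum norm on $I$. Fix a compact interval $J$ containing $I$ in its interior. The estimator is

$$\hat f_T(x)=T^{-1}\int_0^T\delta_h(x-X_t)\,dt,\qquad \delta_h(x)=h^{-1}K(x/h),$$

where $K$ is a $C^2$ probability density vanishing outside $[-1,1]$. We always assume $T^{-2}\le h=h_T\to0$. Positive constants $c,C$ may change from line to line, and Hölder norms include the supremum norm.

The following conditions, with some $0<\kappa\le1$, are assumed in Sections 2–5.

**(A)** The function $p_s(x,v)=sf_s(x,x+sv)$ extends to a $\kappa$-Hölder function of $(s,x,v)\in[0,1]\times J\times\mathbb R$, with $p_s(x,v)\le C/(1+|v|)$. Further, $\sigma^2(x)\equiv2p_0(x,0)>0$ on $J$.

**(B)** The density $f$ is $\kappa$-Hölder on $J$. For $s\ge1$, the $\kappa$-Hölder norm of $f_s(x,y)-f(x)f(y)$ on $J^2$ is at most $Cs^{-2}$.

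**(C)** For $n\le5$ and distinct $t_1,\dots,t_n$, the vector $(X_{t_1},\dots,X_{t_n})$ has a density bounded on $J^n$ by $C\prod_{i<j}w(|t_i-t_j|)$, where $w(s)=1/\min(1,s)$.

**(D)** For each $q$ there is a $C_q$ with the following property. Given finitely many intervals $I_i$ of length at most $l$, at mutual distances at least $s$ $(l,s\ge1)$, there are, on an enlarged space, independent processes $X^{(i)}$ distributed as $X$ on $I_i$, with
$$P\{\sup\nolimits_{I_i}|X-X^{(i)}|>s^{-q}\}\le C_q\,l\,s^{-q}.$$

Since $p_s$ is the density of $(X_0,(X_s-X_0)/s)$, condition (A) describes the regular case. Condition (B) strengthens boundedness of the dependence index of [8]. By Berbee's coupling [2], (D) holds if the coefficients of absolute regularity decrease faster than every power.

**Example.** Let $X_t=\int\psi(t-u)\,dW_u$, where $W$ is a Wiener process and $\psi$ is a Schwartz function with $\int\psi^2=1$. The covariance $r(s)=e^{-s^2/2}$ is an instance. The covariance matrix of $(X_0,(X_s-X_0)/s)$ is smooth and non-singular on $0\le s\le1$, which gives (A). Condition (B) follows by differentiating the bivariate normal density in the correlation. For (D), replace the increments of $W$ outside the $s/2$-neighborhood of $I_i$ by independent ones. The resulting change in $X$ and $X'$ on $I_i$ has variance smaller than every power of $1/s$.

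Condition (C) holds for every $n$, by a duality argument familiar from local nondeterminism (cf. [12]). The spectral density is bounded below on some $[\lambda-2b,\lambda+2b]$, $0<b\le1$. This interval supports the Fourier transform of

$$u(t)=e^{i\lambda t}\,\frac{\sin b(t-t_n)}{b(t-t_n)}\prod_{j<n}\sin\frac{b(t-t_j)}{n\max(1,|t_n-t_j|)},$$

which has bounded $L_2$ norm and vanishes at $t_1,\dots,t_{n-1}$. By Schwarz's inequality,
$$\operatorname{Var}(X_{t_n}\mid X_{t_1},\dots,X_{t_{n-1}})\ge c|u(t_n)|^2\ge c\prod_{j<n}w(|t_n-t_j|)^{-2},$$
and (C) follows. Non-normal examples are obtained by applying to $X$ a smooth function whose derivatives are bounded and whose first derivative has a positive lower bound.

For $x\ne y$ put
$$\Gamma(x,y)=\int_0^\infty[f_s(x,y)+f_s(y,x)-2f(x)f(y)]\,ds.$$

**Lemma 2.1.** *There is a Hölder continuous function $g$ on $J^2$ such that*
$$\Gamma(x,y)=\sigma(x)\sigma(y)\,[-\log|x-y|+g(x,y)].\tag{2.1}$$
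*For bounded $\varphi,\psi$ supported in $J$, and $l\ge1$,*
$$l^{-1}\operatorname{Cov}\Big[\int_0^l\varphi(X_t)dt,\int_0^l\psi(X_t)dt\Big]=\iint\varphi(x)\psi(y)\Gamma(x,y)\,dx\,dy+O(l^{-1/2}\|\varphi\|_1\|\psi\|_1).\tag{2.2}$$

**Proof.** The range $s\ge1$ contributes a Hölder function to $\Gamma$, by (B). With $d=y-x$, write
$$A(x,y)=\int_0^1f_s(x,y)\,ds=\int_0^1p_s(x,d/s)\,\frac{ds}s.$$
For $|d|\le1$, replace $p_s(x,d/s)$ by $p_s(x,0)$ when $s>|d|^{1/2}$, and by $p_0(x,d/s)$ otherwise. This gives
$$A(x,y)=-p_0(x,0)\log|d|+b_\pm(x)+O(|d|^{\kappa/2}),$$
where the sign is that of $d$ and
$$b_\pm(x)=\int_0^1[p_s(x,0)-p_0(x,0)]\frac{ds}s+\int_0^\infty[p_0(x,\pm v)-p_0(x,0)1_{\{v<1\}}]\frac{dv}v.$$
The increments in $x$ of the bracketed terms are bounded by $C|x-x'|^\kappa$, and also by $Cs^\kappa$ and $C\min(v^\kappa,v^{-1})$ respectively. Taking geometric means shows that $b_\pm$ are Hölder. Moreover,
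$$A(x,y)+A(y,x)+\sigma(x)\sigma(y)\log|d|=b_+(x)+b_-(x)+O(|d|^c).\tag{2.3}$$

Now take two points of $J^2$ at distance $\Delta$, and let $\rho=\Delta^{\kappa/4}$. If both have $|d|\ge\rho$, their values of $p_s(x,d/s)$ differ by at most
$$C\min\{(\Delta/s)^\kappa,s/\rho\}\le C(\Delta/s)^{\kappa/3}(s/\rho)^{2/3},$$
so their values of $A$ differ by $O(\Delta^{\kappa/6})$. Otherwise (2.3) applies to both, with $d=O(\rho)$. Hence the left side of (2.3) is Hölder, which proves (2.1).

The left side of (2.2) is obtained by inserting the weight $(1-s/l)_+$ in the definition of $\Gamma$. The error bound follows from $f_s\le C/s$ for $s\le1$, and (B). □

Let $\Gamma_h$ denote $\Gamma$ *smoothed by* $\delta_h$, that is, convolved with $\delta_h$ in each variable. By (2.2), $\Gamma$ is non-negative definite and $T\operatorname{Cov}[\hat f_T(x),\hat f_T(y)]=\Gamma_h(x,y)+O(T^{-1/2})$. Also
$$\operatorname{Var}\int_0^l\delta_h(x-X_t)\,dt\le Cl\log(1/h),\qquad x\in I,\ l\ge1,\tag{2.4}$$
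and the same bound holds with $h\delta_h'$ in place of $\delta_h$.

The next lemma controls long sojourns. Put $\nu_n=1+n(n-1)/2$, so that $\nu_3=4$, $\nu_4=7$, $\nu_5=11$.

**Lemma 2.2.** *Let $B\subset J$ be an interval of length at most $3h$, and $l\ge1$. For $n=3,4,5$, the probability that $X$ spends time at least $\tau$ in $B$ during $[0,l]$ is at most*
$$Cl\,h^n\max(\tau^{-1},l^2)^{\nu_n}.$$

**Proof.** By monotonicity we may take $\tau\le l^{-2}$. Call $(t_1,\dots,t_n)$ separated if all mutual distances are at least $\tau/4n$. On the event in question, the separated $n$-tuples with every $X_{t_i}\in B$ have measure at least $(\tau/2)^n$. By Markov's inequality and (C), the probability is at most
$$C(h/\tau)^n\int\prod_{i<j}w(t_j-t_i)\,dt,$$
the integral being over separated $0\le t_1<\dots<t_n\le l$.

Bound $w(t_j-t_i)$ by the geometric mean of the values of $w$ at the $j-i$ intervening gaps. The product is then at most $\prod_iw(t_{i+1}-t_i)^{e_i}$, with $e_i\ge3/2$ and $\sum e_i=n(n-1)/2$. Since $l\le\tau^{-1/2}$, the $i$th gap integrates to at most $C\tau^{1-e_i}$. Integration over $t_1$ gives the factor $l$. □

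## 3. The maximum of the approximating normal process

Let $\mathcal G$ be the class of distribution functions $E\exp(-Ze^{-\sqrt2z})$ with $0<Z<\infty$ a.s. It is closed under shifts and, by the continuity theorem for Laplace transforms, under weak convergence to a proper law. All normal variables in this section have zero means.

Part (i) of the next lemma is from [1, Theorem 1.1]. Parts (ii) and (iii) are special cases of [14, Proposition 1.1] and [14, Theorems 1.3, 1.4].

**Lemma 3.1.** (i) *Let $Y_h$ be normal processes on $I$ with*
$$|\operatorname{Cov}[Y_h(x),Y_h(y)]+\log\max(h,|x-y|)|\le C,$$
*and $E[Y_h(x)-Y_h(y)]^2\le C|x-y|/h$ for $|x-y|\le h$. Then $\sup Y_h-a(h)$ is tight as $h\to0$.*

(ii) *Let $(\varphi_i)_{0\le i<N}$ be normal, with $|\operatorname{Cov}(\varphi_i,\varphi_j)-\log(N/\max(1,|i-j|))|\le C_0$. For $z\ge1$ and any index set $A$,*
$$P\{\max\varphi_i\ge a(1/N)+z\}\le Cze^{-\sqrt2z},\qquad P\{\max_A\varphi_i\ge a(1/N)-z\}\le Ce^{\sqrt2z}(|A|/N)^{1/2},$$
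*where $C$ depends only on $C_0$.*

(iii) *Suppose that, uniformly as $N\to\infty$,*
$$\operatorname{Cov}(\varphi_i,\varphi_j)=\log N+\ell(i-j)+g_0(i/N,j/N)+o(1),$$
*where $g_0$ is continuous on $I^2$ and $\ell(i)+\log|i|$ has a finite limit as $|i|\to\infty$. Then the law of $\max\varphi_i-a(1/N)$ converges to a member of $\mathcal G$.*

**Lemma 3.2.** *Let $Y,\tilde Y$ be continuous normal processes on a compact set $A\subset[0,2]$. Suppose that the difference $e$ of their covariances has $\gamma$-Hölder norm at most $\eta$, where $0<\gamma\le1$. Then the laws of $\sup Y$ and $\sup\tilde Y$ are within Lévy distance $C_\gamma\eta^{1/4}$, as are those of $\sup|Y|$ and $\sup|\tilde Y|$.*

**Proof.** Take $e=\operatorname{Cov}Y-\operatorname{Cov}\tilde Y$. Let $R$ be a normal process with covariance $\exp(-|x-y|^\gamma)$ and $\zeta$ a standard normal variable, independent of $Y,\tilde Y$. The processes
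$$Y(x)+(M\eta)^{1/2}R(x),\qquad \tilde Y(x)+[e(x,x)+M\eta]^{1/2}\zeta$$
have equal variances. The incremental variance of the first exceeds that of the second by at least $(cM-4)\eta|x-y|^\gamma$, which is non-negative for a large constant $M$. By Slepian's lemma, the first has the stochastically larger supremum. The added terms have expected supremum norm $O(\eta^{1/2})$. Markov's inequality and an interchange of $Y,\tilde Y$ give the first assertion.

For the second, apply the same argument on $A\cup(A+3)$, placing $-Y$ and $-\tilde Y$ on the translated copy. □

**Theorem 3.3.** *Let $G_h$ be a normal process on $I$ with covariance $\Gamma_h$. As $h\to0$, the law of $\|G_h/\sigma\|-a(h)$ converges to a member of $\mathcal G$.*

**Proof.** The Lévy metric is complete. It is therefore enough to approximate this law, for small $h$ and to any given accuracy, by laws which converge to a member of $\mathcal G$.

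*Reduction to a grid.* Let $Y=Y_h$ be normal, with covariance $-\log|x-y|+g(x,y)$ smoothed by $\delta_h$. This differs from the covariance of $G_h/\sigma$ by $O(h^\kappa\log(1/h))$ uniformly, and by $O(h^{-2})$ in $\kappa$-Hölder norm. By interpolation the difference tends to zero in some Hölder norm. Lemma 3.2 thus allows us to consider $\|Y\|$.

Note that $-\log|x-y|$ smoothed by $\delta_h$ equals
$$\log(1/h)+\ell((x-y)/h),\tag{3.1}$$
where $\ell$ is continuous and $\ell(u)+\log|u|\to0$ as $|u|\to\infty$. The processes $Y\pm hY'$ have the same form as $Y$, with the $C^1$ kernels $K\pm K'$, which also have integral one. Lemma 3.1(i) applies to all three processes and their negatives. Indeed the term $\log(1/h)$ cancels from the incremental variances, leaving $O(|x-y|^2/h^2)$.

Hence, with probability arbitrarily near one for large $R$,
$$|Y|+h|Y'|\le a(h)+R\ \text{ on } I,\qquad \|Y\|\ge a(h)-R.$$
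Then $F=a(h)+R-|Y|$ satisfies $h|F'|\le F$ a.e. and $\min F\le2R$. By Gronwall's inequality, the maximum of $|Y|$ on a grid of mesh at most $\theta h$ is within $2R(e^\theta-1)$ of $\|Y\|$. We may therefore fix $\theta>0$ and put $N=\lceil1/(\theta h)\rceil$. From now on all maxima are over the points $i/N$, in $[0,1)$ or $[0,2)$.

*A decomposition.* Let $\rho_\varepsilon(x)=\varepsilon^{-1}\rho(x/\varepsilon)$, where $\rho$ is a smooth even probability density supported in $[-1,1]$. Let $U$ have covariance $-\log|x-y|+g(x,y)$ smoothed by $\rho_\varepsilon*\delta_h$. The function
$$v_\varepsilon=-\log|\cdot|+\rho_\varepsilon*\rho_\varepsilon*\log|\cdot|$$
has Fourier transform $\pi(1-\hat\rho(\varepsilon\xi)^2)/|\xi|\ge0$. As $\varepsilon\to0$ it tends to zero with its derivative, uniformly away from the origin. Let $V$ be a stationary normal process, independent of $U$, with covariance $v_\varepsilon(x-y)$ smoothed by $\delta_h$. The covariance of $\pm U+V$ is that of $Y$, except that $g$ is smoothed by $\rho_\varepsilon$.

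Divide $I$ into $r$ equal intervals. Let $D_1,\dots,D_r$ be concentric closed subintervals of length $r^{-1}-r^{-2}$, with union $D$. With independent copies $V_1,\dots,V_{2r}$ of $V$, define
$$W(x)=U(x)+V_j(x),\qquad W(1+x)=-U(x)+V_{r+j}(x),\qquad x\in D_j.$$
Let $\chi$ be continuous on $[0,2]$ with $|\chi|\le1$, $\chi(1)=0$, $\chi=1$ on $D$ and $\chi=-1$ on $1+D$. Put
$$W^*(t)=\chi(t)U(t-1_{\{t>1\}})+V(t),\qquad 0\le t\le2.$$

Write $M\approx M'$ if, for each $R$, the Lévy distance between the laws of $\max(M-a(1/N),-R)$ and $\max(M'-a(1/N),-R)$ vanishes on taking upper limits as $h\to0$, then $\varepsilon\to0$, then $r\to\infty$. We claim that
$$\max|Y|\approx\max_D|Y|\approx\max_D|W|\approx\max_{D\cup(1+D)}W\approx\max_{D\cup(1+D)}W^*\approx\max W^*.\tag{3.2}$$

The first and last relations follow from the second bound of Lemma 3.1(ii), since $I\setminus D$ has length $1/r$. For the last, use $\chi U+V\le\max(U+V,-U+V)$ on each half of $[0,2]$, so that the constants do not involve $\varepsilon$ or $r$. The second and fourth relations follow from Lemma 3.2. For fixed $r$, the change in $g$ and the covariances of $V$ between distinct intervals tend to zero with $\varepsilon$ in some Hölder norm.

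For the third relation, let $u_j$ be the average of $U$ over $D_j$, and $s_j=\pm1$ its sign. If $h\le\varepsilon\le1/r$ and $x\in D_j$, both $\operatorname{Var}u_j$ and $\operatorname{Cov}[U(x),u_j]$ equal $\log r+O(1)$. Thus $W-u_j$, on the grid points of $D_j$, satisfies the hypothesis of Lemma 3.1(ii) with $C_0$ free of $r$ and $\varepsilon$. Its centering is below $a(1/N)$ by at least $\sqrt2\log r-o(1)$. Consequently
$$\sum_jP\{\max_{D_j}|W-u_j|\ge a(1/N)-R\}\le C_R\,r^{-1}\log r.$$
The same holds for $W+u_j$ on $1+D_j$.

Outside these events, $|W|$ can exceed $a(1/N)-R$ on $D_j$ only with the sign $s_j$. Likewise $W$ can exceed this level on $D_j$ only if $s_j=1$, and on $1+D_j$ only if $s_j=-1$. Both truncated maxima therefore reduce to the form
$$\max_j\max_{D_j}(s_jU+\tilde V_j),$$
where, given $U$, the $\tilde V_j$ are independent copies of $V$. This proves (3.2).

Finally, fix $r$ and $\varepsilon$. By (3.1) and $Nh\to1/\theta$, the $2N$ variables $W^*(i/N)$ satisfy Lemma 3.1(iii). Interlacing sequences shows that the limit does not depend on how $h$ tends to zero. Since $a(1/2N)-a(h)$ converges and $\max|Y|-a(h)$ is tight, (3.2) supplies the required approximation. □

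## 4. Asymptotic distribution of the maximal deviation

**Theorem 4.1.** *Let* (A)–(D) *and* (1.2) *hold. Then* (1.1) *holds for every real $z$, where $0<Z<\infty$ a.s. and the law of $Z$ depends only on the process and on $K$.*

With confidence bands in view, we prove a joint version. Let $k\ge2$ be a fixed power of 2. Let $w_0\equiv1,w_1,\dots,w_{k-1}$ be the first $k$ Walsh functions. These are orthonormal on $[0,1]$ and equal to $\pm1$ on each of $k$ equal subintervals. Put
$$S_j(x)=T^{-1/2}\int_0^Tw_j(t/T)[\delta_h(x-X_t)-E\delta_h(x-X_t)]\,dt,$$
so that $S_0=T^{1/2}(\hat f_T-E\hat f_T)$. Let $\omega$ be either $1$ or $1/\sigma$, and let $G_h^{(j)}$ be independent copies of $G_h$. We shall show that
$$E\Phi\big((\|\omega S_j\|)_{j<k}\big)-E\Phi\big((\|\omega G_h^{(j)}\|)_{j<k}\big)\to0,\tag{4.1}$$
uniformly over functions $\Phi$ bounded by one together with their partial derivatives up to order three. By Theorem 3.3, this implies Theorem 4.1.

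**Proof of (4.1).** The construction up to (4.3) does not use (1.2). Divide $[0,T]$ into $m=k\lceil T^{0.98}\rceil$ equal pieces. Split each into a long block of length $l\asymp T^{0.02}$ and a short block of length $l'=T^{0.01}$. Apply (D), with $q$ large, separately to the long and the short blocks. Since $\delta_h$ has Lipschitz constant $O(T^4)$, the blocks of each family may be taken independent, at a uniform cost $o_P(1)$ in $S_j$.

The $\kappa$-Hölder norms of $\omega S_j$, and the expected norms of $\omega G_h$, are bounded by a power of $T$. We may thus take suprema over a grid $\Lambda\subset I$ whose size is a power of $T$.

For the $i$th long block put
$$\xi_i(x)=T^{-1/2}\int_{\text{block }i}\delta_h(x-X_t)\,dt.$$
Partition $I$ into $\lceil1/h\rceil$ equal *cells*. For a cell $B$, let $O_i(B)$ be $CT^{-1/2}h^{-1}$ times the time spent in this block within distance $h$ of $B$. Here $C$ is chosen so that, on $B$,
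$$0\le\xi_i\le O_i(B),\qquad h|\xi_i'|\le O_i(B),\qquad O_i(B)\le ClT^{-1/2}h^{-1}.\tag{4.2}$$
By Lemma 2.2,
$$mP\{O_i(B)>y\}\le CTh^n\max\{(yhT^{1/2})^{-1},l^2\}^{\nu_n},\qquad n=3,4,5.\tag{4.3}$$
For short blocks the right side may be multiplied by $l'/l$.

Let $\eta=T^{-\alpha}$, where $0<\alpha\le10^{-4}$ will be fixed later. Call $(i,B)$ a *spike* if $O_i(B)>\eta$. If $h>T^{-2/5}$, there are no spikes for large $T$, by (4.2). If $h\le T^{-2/5}$, then $Th^4l^{22}\to0$. In that case (1.2) and (4.3) with $n=5$ give, uniformly in $y>0$,
$$mP\{O_i(B)>y\}=o(h)\,[1+(y^{-1}\log T)^{11}].\tag{4.4}$$
In particular $mP\{O_i(B)>\eta\}\le hT^{12\alpha}$. Since (1.2) implies $h\ge T^{-0.65}$ eventually, (4.2) yields
$$mE[O_i(B);O_i(B)>\eta]=o(1),\qquad mE[O_i(B)^2;O_i(B)>\eta]\le T^{-1/4}.\tag{4.5}$$

On $B$ put $\bar\xi_i=\xi_i1_{\{O_i(B)\le\eta\}}$ and $\bar S_j=\sum_iw_{ji}(\bar\xi_i-E\bar\xi_i)$, where $w_{ji}$ is the value of $w_j(t/T)$ on the $i$th piece. By (2.2), (2.4) and (4.5),
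$$\operatorname{Cov}[\bar S_j(x),\bar S_{j'}(y)]=1_{\{j=j'\}}\Gamma_h(x,y)+O(T^{-0.009}).\tag{4.6}$$
Two lemmas complete the argument.

**Lemma 4.2.** *Relation* (4.1) *holds with $\max_\Lambda|\omega\bar S_j|$ in place of $\|\omega S_j\|$.*

**Proof.** We use Lindeberg's method with a smoothed maximum, as in [9, 10]. Let $\beta=T^{\alpha/4}$. For $y=(y_{jx})_{j<k,x\in\Lambda}$ define
$$F_j(y)=\beta^{-1}\log\sum_x2\cosh(\beta y_{jx}),\qquad \Psi=\Phi(F_0,\dots,F_{k-1}).$$
Then $F_j=\max_x|y_{jx}|+O(\beta^{-1}\log T)$. Write $\pi_{jx}(y)=\cosh(\beta y_{jx})/\sum_{x'}\cosh(\beta y_{jx'})$. Differentiation shows that the second partial derivatives of $\Psi$ have absolute sum $O(\beta)$, and that
$$|D^3\Psi(y+tv)[v,v,v]|\le C\beta^2e^{2\beta|v|_\infty}\sum_{j,x}\pi_{jx}(y)|v_{jx}|^3,\qquad0\le t\le1.$$

Replace the $m$ independent vector summands of $(\omega\bar S_j)$, one at a time, by normal vectors with the same first two moments. At each step $y$ is independent of the summand $v$, and $\sum\pi_{jx}=k$. The original summands are $O(\eta)$, with coordinate variances totalling $O(\log T)$. Their Taylor remainders therefore total $O(\beta^2\eta\log T)$. The normal summands have variances $O(m^{-1}\log T)$, so that $Ee^{4\beta|v|_\infty}=O(1)$. Their remainders total $O(\beta^2m^{-1/2}\log^{3/2}T)$.

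Lastly, interpolation between the two normal laws removes the covariance error in (4.6), at a cost $O(\beta T^{-0.009})$. All these terms tend to zero. □

**Lemma 4.3.** *If $\alpha$ is small enough, $\|\omega S_j\|=\max_\Lambda|\omega\bar S_j|+o_P(1)$.*

**Proof.** The expected number of spikes in short blocks is $O(T^{12\alpha}l'/l)=o(1)$. The truncated short block sums have variance $O(T^{-0.009})$ and summands $O(\eta)$. By Bernstein's inequality and (4.5), the short blocks contribute $o_P(1)$ uniformly on $\Lambda$.

Thus $S_j=\bar S_j+o_P(1)$ uniformly on cells without spikes, and only the case $h\le T^{-2/5}$ remains. By Lemma 4.2 and Theorem 3.3, we then have $\max_\Lambda|\omega\bar S_j|\ge c_0\log T$ with probability tending to one, where $c_0>0$ does not involve $\alpha$. Fix a small $b>0$ with $3b\|\omega\|<c_0$. With probability tending to one:

(a) no $O_i(B)$ exceeds $b\log T$;

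(b) no cell has two spikes;

(c) for every spike $(i,B)$, the sum $F$ obtained from $\bar S_j$ by omitting its $i$th term satisfies $\sup_B|F|\le b\log T$.

Here (a) follows from (4.4), and (b) fails with probability $O(hT^{24\alpha})$. For (c), note that
$$\sup_B|F|\le|B|^{-1}\int_B(|F|+h|F'|).$$
At each point, $F$ and $hF'$ are sums of independent centered terms bounded by $2\eta$, with total variance $O(\log T)$. By Jensen's inequality,
$$E\exp(t\sup\nolimits_B|F|)\le2\exp(Ct^2\log T),\qquad0<t\le1.$$
Hence $P\{\sup_B|F|>b\log T\}\le2T^{-cb^2}$. As $F$ is independent of block $i$, (c) fails with probability $O(T^{12\alpha-cb^2})$. This tends to zero for small $\alpha$.

Under (a)–(c), both $|S_j|$ and $|\bar S_j|$ are at most $2b\log T+o_P(1)$ on cells with a spike. Such cells therefore affect neither maximum. □

This proves (4.1), and with it Theorem 4.1. □

The law of $Z$ is not given explicitly, but it is not needed for confidence bands. In the spirit of Hartigan's subsample method [15], put
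$$R_T=\max_{1\le j<k}\ \sup_{x\in I}\Big|T^{-1}\int_0^Tw_j(t/T)\,\delta_h(x-X_t)\,dt\Big|.$$

**Theorem 4.4.** *Under* (A)–(D) *and* (1.2),
$$P\{\|\hat f_T-E\hat f_T\|\le R_T\}\to1-1/k.$$
*If also $\|E\hat f_T-f\|=o(T^{-1/2})$, then $E\hat f_T$ may be replaced by $f$, here and in* (1.1).

**Proof.** Since $\int w_j=0$ for $j\ge1$, we have $T^{1/2}R_T=\max_{j\ge1}\|S_j\|$.

Nazarov's inequality [11] states that the maximum of $n$ jointly normal centered variables, with variances at least $s^2$, falls in an interval of length $\varepsilon$ with probability at most $\varepsilon(\sqrt{2\log n}+2)/s$. Now $E\|G_h'\|=O(h^{-3})$, so $\|G_h\|$ is within $o_P(1)$ of a maximum of $O(h^{-4})$ such variables, with $s^2\ge c\log(1/h)$. It therefore falls in any interval of length $\varepsilon$ with probability at most $C\varepsilon+o(1)$.

We may thus apply (4.1), with $\omega=1$, to smooth approximations of the indicator of $\{y_0\le\max_{j\ge1}y_j\}$. The limit is $1-1/k$ by symmetry. The same bound, and the continuity of the limit in (1.1), show that a bias $o(T^{-1/2})$ has no effect. □

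For instance, the single choice $h=T^{-3/5}$ gives an asymptotically exact band $\hat f_T\pm R_T$ for every process satisfying (A)–(D) whose density is Lipschitz on $J$.

## 5. Narrow windows and uniform consistency

For converse results we need flat stretches actually to occur. This is ensured by the following condition.

**(E)** Condition (C) holds for $n\le10$, and the paths are $C^6$. For some $M$, the law of $(X_0,X_0',\dots,X_0^{(5)})$, restricted to the event $\{\sup_{[0,1]}|X^{(6)}|\le M\}$, dominates a positive multiple of Lebesgue measure near $(\frac12,0,\dots,0)$.

The normal processes of Section 2 satisfy (E). The vector in question is non-singular, and $X^{(6)}$ is a linear function of it plus an independent continuous process.

Put
$$\Delta_T=\min\{(T^{10}h^7)^{-1/11},\ (T^3h^2)^{-2/7},\ (T^3h^2)^{-1/4}\}.$$

**Theorem 5.1.** *Let* (A)–(D) *hold and $T^{-2}\le h\to0$. Then the ratio*
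$$\|\hat f_T-E\hat f_T\|\big/\big(T^{-1/2}\log(1/h)+\Delta_T\big)$$
*is bounded in probability. If* (E) *also holds, so is its reciprocal, and:*

(i) *the variables $T^{1/2}\|(\hat f_T-E\hat f_T)/\sigma\|-a(h)$ are tight if and only if* (1.2) *holds;*

(ii) *$\|\hat f_T-f\|\to0$ in probability if and only if $T^3h^2\to\infty$.*

**Proof.** Under (1.2) we have $T^{1/2}\Delta_T=o(\log(1/h))$, and Theorem 4.1 applies. Passing to subsequences, we may therefore suppose that $T^9h^{14}(\log T)^{22}$ is bounded. Then, eventually,
$$h\le T^{-0.64},\qquad u\equiv T^{1/2}\Delta_T\ge c\log T.$$
Define
$$Q(\tau)=\min_{n=3,4,5}Th^{n-1}\tau^{-\nu_n}.$$
The root of $Q=1$ is $\tau_T=Th\Delta_T=uhT^{1/2}$. It satisfies $\tau_T\le T^{-0.14}$, $\tau_T^5=o(h)$ and $h=o(\tau_T^2)$. For $v>0$, $Q(v\tau_T)$ lies between $v^{-4}$ and $v^{-11}$.

Use the independent blocks of Section 4. For $v$ bounded above and $T$ large, (4.3) gives
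$$mP\{O_i(B)>vu\}\le ChQ(v\tau_T).\tag{5.1}$$
For fixed $v\ge1$, some $O_i(B)$ thus exceeds $vu$ with probability at most $Cv^{-4}$. Put $\eta=uT^{-0.001}$. By (5.1), the probability that some cell has $O_i(B)>\eta$ for two values of $i$ is $O(hT^{0.022})=o(1)$. By (4.2) and (5.1), $mE(\xi_i-\eta)_+=o(1)$ uniformly.

Outside these exceptional events, the centered long block sum differs by at most $vu+o(1)$ from the centered sum of the $\min(\xi_i,\eta)$. The latter has variance $O(\log T)$. By Bernstein's inequality, its modulus exceeds $vu$ at a given point with probability at most
$$2\exp\{-c\min(v^2\log T,\,vT^{0.001})\}.$$
For large $v$, the sum of these bounds over $\Lambda$ tends to zero. The short blocks are treated in the same way, and so $\|S_0\|=O_P(u)$.

The lower bound rests on the following lemma.

**Lemma 5.2.** *Let* (E) *hold, fix $v>0$, and write $\tau=v\tau_T$, $Q=Q(\tau)$. For large $T$, each long block determines an event $H_i$, with $clQ/T\le P(H_i)\le ClQ/T$, and a point $x_i\in I$ such that $\xi_i(x_i)\ge cvu$ on $H_i$. The constants do not depend on $v$.*

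**Proof.** Choose $n\in\{3,4,5\}$ with $\tau^n\le h<\tau^{n-1}$. This $n$ attains the minimum defining $Q$. For small positive constants $c_0,c_1,c_2$, let $A_t$ be the event that $\sup_{[t,t+1]}|X^{(6)}|\le M$ and
$$|X_t-\tfrac12|\le c_0,\qquad |X_t^{(j)}|\le c_1h\tau^{-j}\quad(1\le j\le n-2),$$
$$\tfrac12c_1h\tau^{1-n}\le X_t^{(n-1)}\le c_1h\tau^{1-n},\qquad c_2\le X_t^{(n)}\le2c_2,\qquad |X_t^{(j)}|\le c_0\quad(n<j\le5).$$
By (E),
$$P(A_t)\ge ch^{n-1}\tau^{-n(n-1)/2}=c\tau Q/T.$$

On $A_t$, the derivative $X^{(n+1)}$ is bounded on $[t,t+1]$. Hence $0<X^{(n)}\le3c_2$ on $[t,t+c_3]$, for a constant $0<c_3\le\frac12$. This has two consequences.

First, by Taylor's formula, $|X_s-X_t|\le(2c_1+c_2)h$ for $t\le s\le t+\tau$. Choose $y_0$ with $K(y_0)>0$, and take $c_1,c_2$ small. At $x=X_t+y_0h$, this stretch contributes at least $cT^{-1/2}\tau/h=cvu$ to $\xi_i(x)$.

Second, $X^{(n-1)}\ge\frac12c_1h\tau^{1-n}$ on $[t,t+c_3]$. So $X_s^{(n-2)}>c_1h\tau^{2-n}$ when $4\tau<s-t\le c_3$, and $A_s$ cannot then occur. The events $A_{t+5j\tau}$, $0\le5j\tau\le c_3$, are therefore disjoint, and their union $A_t^*$ has probability at least $cQ/T$.

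For upper bounds, apply (C) to $n$ equally spaced times in each stretch. This gives $P(A_t)\le C\tau Q/T$, and $P(A_t\cap A_s)\le C(\tau Q/T)^2$ for $|t-s|\ge2$. Hence $P(A_t^*)\le CQ/T$, and $P(A_t^*\cap A_s^*)\le C(Q/T)^2$ for $|t-s|\ge3$.

Let $H_i$ be the union of the $A_t^*$ over times $t$ spaced 3 apart with $[t,t+2]$ inside the block. Since $lQ/T\to0$, Bonferroni's inequality gives the result. □

By independence, some $H_i$ occurs with probability at least $1-e^{-cQ}$. It remains to check that the rest of the record does not cancel its contribution.

The centered sum over the other long blocks is independent of $(H_i,x_i)$, and has variance $O(\log T)$ at each point. The probability that, for some $i$, $H_i$ occurs and this sum is below $-(\log T)^{3/4}$ at $x_i$ is thus $O(Q(\log T)^{-1/2})$. Also $E\xi_i(x)=O(lT^{-1/2})$ uniformly. The centered short block terms are bounded below by $-Cl'T^{-1/2}$ and have total variance $O(T^{-0.009})$. By the one-sided Bernstein inequality, their sum is at least $-o_P(1)$ uniformly. Hence
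$$\liminf P\{\|S_0\|\ge cvu\}\ge1-\exp\{-c\min(v^{-4},v^{-11})\}.\tag{5.2}$$

Letting $v\to0$ gives the lower bound for the ratio. For large fixed $v$, since $u\ge c\log T$ and $a(h)\le3\log T$, (5.2) contradicts tightness. This proves (i). Finally, $\|E\hat f_T-f\|\to0$ by continuity of $f$, and $\Delta_T\to0$ if and only if $T^3h^2\to\infty$. This gives (ii). □

For $h=T^{-\gamma}$, under (A)–(E), the exact orders in probability are as follows.

| Window exponent | Order of the maximal deviation |
|---|---|
| $0<\gamma\le9/14$ | $T^{-1/2}\log T$ |
| $9/14<\gamma\le4/5$ | $T^{(7\gamma-10)/11}$ |
| $4/5\le\gamma\le3/2$ | $T^{(4\gamma-6)/7}$ |
| $3/2\le\gamma\le2$ | $T^{(2\gamma-3)/4}$ |

The variance at a fixed point is of order $(\log T)/T$ in all four ranges, so it reveals none of these transitions.

## 6. Optimality of the uniform rate

We finally show that the factor $\log T$ cannot in general be removed by using another estimator. Conditions (A)–(E) are not assumed here. For an integer $b\ge1$, let $\mathcal P(b,A)$ consist of the stationary processes with $C^\infty$ paths such that

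- past and future are independent when separated by more than $A$;
- $f_s(x,y)\le A/\min(1,s)$ for all $s>0$ and all $x,y$;
- $f$ and its first $b$ derivatives are bounded by $A$.

**Theorem 6.1.** *For each $b\ge1$ and all sufficiently large fixed $A$, as $T\to\infty$,*
$$\inf_{\tilde f_T}\ \sup_{\mathcal P(b,A)}E\|\tilde f_T-f\|\asymp T^{-1/2}\log T,$$
*where the infimum is over all estimators based on $\{X_t;0\le t\le T\}$.*

**Proof.** For the upper bound use $\hat f_T$ with $h=T^{-1/2}$, which has bias $O(h)$. Divide $[0,T]$ into blocks of length between $2A$ and $4A$, so that alternate blocks are independent. The integral of $\delta_h(x-X_t)$ over a block is $O(T^{1/2})$, and its second moment is at most
$$C\int_0^{4A}\min(h^{-1},w(s))\,ds=O(\log T).$$
Bernstein's inequality, on a grid of polynomial size, gives the bound.

For the lower bound let $Y$ be a normal process as in Section 2, with $\psi\ge0$ supported in $[0,1]$. Its covariance satisfies $r\ge0$ and $1-r(s)\asymp\min(1,s^2)$. Let $\{t_i\}$ be those points of an independent unit Poisson process which have no other point within distance 3. They have intensity $\lambda=e^{-6}$. Attach to them independent processes $Y^{(i)}$ with a common law $Q$.

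Take a smooth $\theta$ supported in $(-1,2)$, with $0\le\theta\le\pi/2$ and $\theta=\pi/2$ on $[0,1]$. Define
$$X_{t_i+t}=Y_{t_i+t}\cos\theta(t)+Y^{(i)}_t\sin\theta(t),\qquad-1\le t\le2,$$
and $X=Y$ elsewhere.

Let $Q_0$ be the law of $Y$. Take $K$ to be $C^\infty$, and put $h=T^{-1/(4b+4)}$ and $\varepsilon=c_0T^{-1/2}$. Let $x_j=jh^\gamma$ for $1\le j\le M=\lfloor h^{-\gamma}\rfloor$, where $\gamma,c_0>0$ are small. Define
$$dQ_j=(1+\varepsilon\zeta_j)\,dQ_0,\qquad\zeta_j=\int_0^1[\delta_h(x_j-Y_s)-E\delta_h(x_j-Y_s)]\,ds.$$
For large $T$ we have $|\varepsilon\zeta_j|\le1$. Let $P_j$ be the law of $X$ when $Q=Q_j$, and $g_j$ its marginal density.

Each $P_j$ is stationary, with $C^\infty$ paths and bounded dependence range. Under $P_0$, given $\{t_i\}$, the pair $(X_0,X_s)$ is standard bivariate normal with correlation in $[0,r(s)]$. Its density is therefore at most $C/\min(1,s)$. Under $P_j$ this bound increases by a factor at most 4, since at most two of the $Y^{(i)}$ are involved.

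Write $\phi$ and $\phi_\rho$ for the standard univariate and bivariate normal densities. With $\rho=r(t-s)\sin\theta(t)$,
$$g_j(y)-\phi(y)=\varepsilon\lambda\int_{-1}^2\!\int_0^1\!\int\delta_h(x_j-x)[\phi_\rho(x,y)-\phi(x)\phi(y)]\,dx\,ds\,dt.\tag{6.1}$$
For a standard normal $N$,
$$\int\delta_h(x_j-x)\phi_\rho(x,y)\,dx=\phi(y)E\delta_h\big(x_j-\rho y-\sqrt{1-\rho^2}\,N\big).$$
Thus (6.1) and its first $b$ derivatives are $O(\varepsilon h^{-1-b})=o(1)$, and $P_j\in\mathcal P(b,A)$ for large $A$ and $T$.

If $s,t\in[0,1]$, $|t-s|\ge h$ and $|x-x_j|\le h$, then $\phi_\rho(x,x_j)\ge c/|t-s|$. Throughout the range of integration, $\phi_\rho(x,y)\le C\min(|t-s|^{-1},|x-y|^{-1})$. Hence, for $i\ne j$,
$$g_j(x_j)-\phi(x_j)\ge\varepsilon[c\log(1/h)-C],\qquad g_i(x_j)-\phi(x_j)\le C\varepsilon[1+\gamma\log(1/h)].$$
For small $\gamma$ it follows that $\|g_i-g_j\|\ge c\varepsilon\log T$.

The record on $[0,T]$ involves on average at most $\lambda(T+3)$ of the $Y^{(i)}$. Its Kullback divergence under $P_j$ relative to $P_0$ is thus at most
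$$\lambda(T+3)\varepsilon^2E\zeta_j^2\le Cc_0^2\log(1/h),$$
by (2.4). This is below $\frac14\log M$ if $c_0$ is small. By Fano's inequality [16], any rule for choosing among $P_1,\dots,P_M$ then has maximal error probability at least $\frac34-\log2/\log M$. The separation of the $g_j$ gives the lower bound. □
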